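# Asymptotic Regression Density Estimation with Estimated Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic regression (AR) estimates a density by penalized least squares, ideally weighted by the reciprocal of the density. Its known mean-square rates of convergence assume that this unknown weight is supplied and is bounded. We study the nonnegative estimator that supplies its own weight, after a small constant is added to the denominator. The domain is $[0,1]$, and the penalty has any order $p$, with natural boundary conditions.

We prove a finite-sample risk bound that holds for every density and has no logarithmic factor. It gives Hellinger consistency for every density, and the minimax squared Hellinger rate $n^{-2p/(2p+1)}$ under a bound on the Fisher information of order $p$. For "very smooth" densities it gives the minimax rate $n^{-4p/(4p+1)}$. Zeros are allowed in all three results.

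When the bandwidth is at least $n^{-1/2}$, we also recover the $L_2$ and Sobolev rates previously proved for the ideal weight. For positive densities with $p$ square-integrable derivatives, and bandwidths tending to zero more slowly than $n^{-1/2}$, the reweighting recursion converges geometrically with probability tending to one.

## 1. Asymptotic Regression and Its Weight

### 1.1 Background

Let $X_1,\dots,X_n$ be i.i.d. on $[0,1]$ with density $f_0$, c.d.f. $F_0$, and empirical c.d.f. $F_n$. Given a differential operator $D$ of order $p$, a smoothing parameter $\alpha>0$, and a positive function $h$, Collins [5] estimates $f_0$ by minimizing
$$
J_h(f)=-\int\frac fh\,dF_n+\frac12\int\frac{f^2}{h}+\frac\alpha2\int\frac{(Df)^2}{h}. \tag{1.1}
$$
His main result on rates, Theorem 3.11 of [5], treats the unconstrained minimizer with $h=f_0$, in a framework of weights bounded away from zero and infinity. Put $w=1/f_0$, $\|u\|_w^2=\int u^2w$, and $\|u\|_{1,w}^2=\|u\|_w^2+\|Du\|_w^2$. For "very smooth" $f_0$, the theorem gives
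$$
E\|\hat f-f_0\|_w^2=O(n^{-1}\alpha^{-1/2p}+\alpha^2),\qquad
E\|\hat f-f_0\|_{1,w}^2=O(n^{-1}\alpha^{-1-1/2p}+\alpha). \tag{1.2}
$$
For "way smooth" $f_0$, the last $\alpha$ becomes $\alpha^2$. Both conditions are spelled out in section 2.2.

The estimator in (1.2) cannot be computed, since it uses $f_0$. In practice each estimate serves as the next $h$, and [5] leaves the statistical properties of this recursion open. Densities with zeros also lie outside its framework.

Related methods have a larger literature. Silverman [14], Cox and O'Sullivan [7], and Gu and Qiu [9] obtain rates for penalized likelihood when $\log f_0$ is smooth, which excludes zeros. Klonias [11] and Eggermont and LaRiccia [8] obtain Hellinger bounds with no lower bound on $f_0$ for Good's first-order penalty, which is quadratic in $\sqrt f$. For Hellinger rates under higher smoothness of $\sqrt{f_0}$, see Barron, Birgé, and Massart [1]. Ray and Schmidt-Hieber [13] give flatness conditions under which a function passes smoothness to its roots.

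The measure of smoothness that belongs to (1.1) is
$$
I_D(f)=\int_{\{f>0\}}\frac{(Df)^2}{f}.
$$
For $Df=f^{(p)}$ this is the Fisher information of order $p$, introduced by Lions and Toscani [12] and studied by Bobkov [2]. When $p\ge3$ it does not control even the second derivative of $\sqrt f$, as $f(t)=12(t-\frac12)^2$ shows.

### 1.2 Introduction

We remove both the ideal weight and the bounds on the density. Theorem 2.2 bounds the risk of every fixed point of the reweighting map, for every $f_0$. Theorem 2.5 deduces the three rates of [5] for these estimators, with a mild lower bound on $\alpha$. To our knowledge these are the first risk bounds for the self-weighted estimator. The minimax rate over $\{I_D\le M\}$ in Corollary 2.4 also appears to be new for $p\ge3$, whatever the estimator.

Penalized likelihood theory does not apply directly. Theorem 3.5 of [5] describes a limit of the recursion through a penalty whose derivative at $f$ would be $r\mapsto\int Df\,Dr/f$. That description is only formal: differentiating in a direction $s$ produces the term $-\int s\,Df\,Dr/f^2$, which is not symmetric in $r$ and $s$. For $p=1$ and no added constant, the fixed-point equation is the Euler equation of the criterion of Jeon and Lin [10]. We know of no such reduction for larger $p$, and we work with a variational inequality instead.

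Section 2 contains the definition and the results. Section 3 contains the technical material and all proofs.

## 2. Self-Weighted Density Estimation

### 2.1 The Estimator

Fix $p\ge1$ and
$$
D=\frac{d^p}{dt^p}+\sum_{j=1}^{p-1}a_j\frac{d^j}{dt^j},\qquad a_j\in C^\infty[0,1],
$$
with formal adjoint $D^*$. Let $\mathcal H_p$ be the $L_2$ Sobolev space of order $p$ on $[0,1]$. Let $\mathcal H_p^0$ consist of its members whose derivatives of orders $0,\dots,p-1$ vanish at both ends. We write $\|\cdot\|$ for the $L_2$ norm and $H(f,g)=\|\sqrt f-\sqrt g\|$ for the Hellinger distance. The parameter $\alpha$ is nonrandom, and
$$
b=\alpha^{1/2p},\qquad \delta=\frac1{nb}=n^{-1}\alpha^{-1/2p}.
$$
Thus $b$ is the bandwidth, and $\delta$ is the density of one observation per bandwidth.

For continuous $h>0$, let $S(h)$ be the unique minimizer of $J_h$ over $\{f\in\mathcal H_p:f\ge0\}$. No boundary conditions are imposed, so the natural ones apply.

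**Definition (Self-Weighted AR Estimator).** A self-weighted AR estimator is a solution of
$$
\hat f=S(\hat f+\delta). \tag{2.1}
$$

The constant $\delta$ keeps the weight finite where $\hat f$ vanishes. As in Theorem 3.11 of [5], unit mass is not imposed. Dividing $\hat f$ by its integral at most doubles $H(\hat f,f_0)$.

**Theorem 2.1.** *For every sample and every $\alpha>0$, equation (2.1) has a solution, and no solution is identically zero.*

We do not claim uniqueness. Every expectation below that involves $\hat f$ may be read as the outer expectation of the supremum over all solutions.

### 2.2 Consistency and Rates of Convergence

With infinitely many observations, (2.1) formally becomes the system
$$
(1+\alpha D^*\sigma)g=f_0,\qquad Dg=\sigma g.
$$
The main theorem says that $\hat f$ is close to any approximate solution of this system.

**Theorem 2.2.** *There are constants $c_0=c_0(p)>0$ and $\alpha_0=\alpha_0(D)\in(0,1]$, with $\alpha_0=1$ when $Df=f^{(p)}$, for which the following holds. Let $f_0$ be any density on $[0,1]$, let $n\ge1$, and let $0<\alpha\le\alpha_0$. Let $g\in\mathcal H_p$ and $\sigma\in\mathcal H_p^0$ be nonrandom, with*
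$$
g\ge0,\qquad \sqrt\alpha\,\|\sigma\|_\infty\le c_0,\qquad \alpha\|D^*\sigma\|_\infty\le\tfrac12. \tag{2.2}
$$
*With $h=\hat f+\delta$, define*
$$
R=H^2\big(f_0,(1+\alpha D^*\sigma)g\big)+\alpha\int\frac{(Dg-\sigma g)^2}{g+\delta},
\qquad
Z=H^2(h,g+\delta)+\alpha\int\frac{(Dh-\sigma h)^2}{h}.
$$
*Then, for every $q\ge1$,*
$$
(EZ^q)^{1/q}\le C(p,q)\big(n^{-1}\alpha^{-1/2p}+R\big).
$$

The choice $\sigma=0$ is always permitted. It determines the risk at each density, in a loss that includes roughness, up to a constant factor and the term $\delta$.

**Corollary 2.3.** *Let $\mathcal L(g)=H^2(g,f_0)+\alpha\int(Dg)^2/(g+\delta)$, and let $\beta$ be its infimum over nonnegative $g\in\mathcal H_p$. For every density $f_0$ and $\alpha\le\alpha_0$,*
$$
\beta\le E\mathcal L(\hat f)\le C(p)(\beta+\delta).
$$
*In particular, $EH^2(\hat f,f_0)\to0$ whenever $\alpha\to0$ and $n\alpha^{1/2p}\to\infty$.*

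**Corollary 2.4.** *Fix $M>0$ and let $\alpha=n^{-2p/(2p+1)}\le\alpha_0$. For all densities $f_0\in\mathcal H_p$ with $I_D(f_0)\le M$,*
$$
EH^2(\hat f,f_0)\le C(p)(1+M)\,n^{-2p/(2p+1)}.
$$
*No estimator has maximal risk of smaller order in $n$ over this class.*

We turn to (1.2). For positive $f_0\in\mathcal H_p$, put $\sigma_0=Df_0/f_0$. Under natural boundary conditions, "very smooth" in [5] means $\sigma_0\in\mathcal H_p^0$, and "way smooth" adds $D^*\sigma_0\in\mathcal H_p$. Writing the relation as $Df_0=\sigma_0f_0$ allows $f_0$ to have zeros.

**Theorem 2.5.** *Suppose $f_0\in\mathcal H_p$ and $Df_0=\sigma_0f_0$, where $\sigma_0\in\mathcal H_p^0$ has Sobolev norm at most $M$, with $M>0$. There are $C$ and $\alpha_1>0$, depending only on $D$ and $M$, such that the following hold for $\alpha\le\alpha_1$.*

1. *$EH^2(\hat f,f_0)\le C(n^{-1}\alpha^{-1/2p}+\alpha^2)$. For $\alpha=n^{-2p/(4p+1)}$ this is $O(n^{-4p/(4p+1)})$, which is the minimax order over the class.*
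2. *If $n\alpha^{1/p}\ge1$, then*
$$
E\|\hat f-f_0\|^2\le C(n^{-1}\alpha^{-1/2p}+\alpha^2),\qquad
E\|D(\hat f-f_0)\|^2\le C(n^{-1}\alpha^{-1-1/2p}+\alpha).
$$
3. *If $n\alpha^{1/p}\ge1$, $f_0>0$, and $D^*\sigma_0\in\mathcal H_p$, then as $\alpha\to0$, with a constant depending on $f_0$,*
$$
E\|D(\hat f-f_0)\|^2=O(n^{-1}\alpha^{-1-1/2p}+\alpha^2).
$$

For positive $f_0$ the weighted and unweighted norms are equivalent, so parts 2 and 3 give the three rates of [5]. The condition $n\alpha^{1/p}\ge1$ is absent from [5]. It holds for all the optimal choices of $\alpha$ made there, and it holds eventually whenever the Sobolev bound in (1.2) tends to zero.

### 2.3 Special Cases

In these examples $Df=f^{(p)}$.

**Example (Polynomials).** Let $f_0$ be a polynomial of degree less than $p$. Taking $g=f_0$, $\sigma=0$, and $\alpha=1$ gives $EH^2(\hat f,f_0)\le C(p)/n$, wherever the zeros of $f_0$ lie.

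**Example (Beta Densities).** Let $f_0$ be a beta density with both parameters greater than $4p$, and put $s=\min(t,1-t)$. Then $|\sigma_0^{(j)}|\le Cs^{-p-j}$ for $j\le p$, and $\int s^{-4p}f_0<\infty$. Take $g=f_0$ and $\sigma=\chi\sigma_0$, where $\chi$ is a standard cutoff equal to $0$ for $s\le Kb$ and to $1$ for $s\ge2Kb$. For a large fixed $K$ and small $b$, condition (2.2) holds, and
$$
R\le C\alpha^2\int s^{-4p}f_0+C\alpha\int_{s\le2Kb}s^{-2p}f_0=O(\alpha^2).
$$
So the Hellinger rate $n^{-4p/(4p+1)}$ is attained, although $\sigma_0$ is unbounded.

**Example (Failure of the Weighted Loss).** Corollary 2.4 cannot be stated in the loss $\int(\tilde f-f_0)^2/f_0$. For each closed interval $U\subset[0,1]$ with rational endpoints and length at most $\frac12$, let $f_U$ be the density proportional to $\operatorname{dist}(t,U)^{2p}$. The numbers $I_D(f_U)$ are uniformly bounded. For every sample, a density estimate $\tilde f$ gives positive mass to some $U$ containing no observation. By countability, one $U$ has this property on a set of samples of positive Lebesgue measure. The weighted risk at that $f_U$ is infinite.

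### 2.4 The Recursive Sequence

Put $f^{[0]}=1$ and $f^{[i+1]}=S(f^{[i]}+\delta)$. Any uniform limit of this sequence solves (2.1). We prove that the limit exists only for positive densities. Write $\|u\|_\alpha^2=\|u\|^2+\alpha\|Du\|^2$.

**Theorem 2.6.** *Let $f_0\in\mathcal H_p$ be positive, and suppose $\alpha\to0$ and $n\alpha^{1/p}\to\infty$. With probability tending to one, $f^{[i]}$ converges in $\mathcal H_p$ to a solution $\hat f$ of (2.1), and*
$$
\|f^{[i]}-\hat f\|_\alpha\le2r_n\gamma_n^{\,i-1}\quad\text{for all }i\ge1,
$$
*where $r_n=O_P(\sqrt{\delta+\alpha})$ and $\gamma_n=C(f_0,D)\,b^{-1/2}r_n=o_P(1)$.*

For $\alpha=n^{-2p/(4p+1)}$ and $i=3$, the bound is $O_P(b^{3p-1})=O_P(\alpha)$. Hence, for a positive very smooth density, three quadratic programs give $\|f^{[3]}-f_0\|^2=O_P(n^{-4p/(4p+1)})$.

## 3. Technical Details

### 3.1 Counting Units

The lemmas and the proof of Theorem 2.2 use the variable $x=t/b$ on $\Omega=[0,\Lambda]$, where $\Lambda=1/b=n\delta\ge1$. We make the following replacements.

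- Each of $f_0$, $g$, and $\hat f$ becomes $nb$ times its value at $bx$.
- The function $\sigma$ becomes $b^p\sigma(bx)$.
- The operator $D$ becomes $b^pD$, written in the variable $x$.

Then $\alpha$ and $\delta$ become $1$, while $J_h$, $Z$, and $R$ are multiplied by $n$. The counting measure $N$ of the points $X_i/b$ has $EN(B)=\int_Bf_0$. Since $Ee^{N(B)}\le e^{2EN(B)}$,
$$
\Pr\{N(B)\ge2EN(B)+z\}\le e^{-z}. \tag{3.1}
$$

Put
$$
h=\hat f+1,\quad k=g+1,\quad \tau=D^*\sigma,\quad L=D-\sigma,\quad \rho=Dh/h,\quad \vartheta=\sqrt{f_0}-\sqrt{(1+\tau)g}.
$$
For positive $u\in\mathcal H_p(\Omega)$, let $Z(u)=H^2(u,k)+\int(Lu)^2/u$. We have
$$
|\sigma|\le c_0,\qquad|\tau|\le\tfrac12,\qquad Z=Z(h),\qquad R=\int\big(\vartheta^2+(Lg)^2/k\big).
$$
We must show $\|Z\|_q\lesssim\Lambda+R$, where $\|Z\|_q=(EZ^q)^{1/q}$. In counting units, $c$, $C$, and the constants implied by $\lesssim$ depend only on $p$, and also on $q$ in moment bounds. Further dependence is shown by a subscript.

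Extend the $a_j$ smoothly to $\mathbb R$ with compact support. The lower-order coefficients of $D$ and $D^*$ are now $O(b)$. By the choice of $\alpha_0$ and $c_0$, we may assume that those of $D$, $D^*$, and $L$ are bounded by a small constant $c_*(p)$. No constant in the lemmas changes if $c_0$ is decreased further.

Since $\hat f/h=1-1/h$, the first-order condition for (2.1) is
$$
\int\frac\varphi h\,(dN+dx)\le\int\varphi+\int\rho\,D\varphi
\qquad\text{for all }\varphi\in\mathcal H_p(\Omega)\text{ with }\varphi\ge-\hat f. \tag{3.2}
$$
Extend $\rho$ by zero outside $\Omega$. Taking $\varphi\ge0$ shows that the distribution $\nu=1_\Omega+D^*\rho$ on $\mathbb R$ is a measure, with
$$
d\nu\ge h^{-1}dN\ge0. \tag{3.3}
$$
Since $D^*$ has smooth coefficients, $\rho^{(p-1)}$ is locally of bounded variation.

### 3.2 Auxiliary Results

The first lemma is standard. When $Pu$ is a measure, $\int|Pu|$ denotes its total variation.

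**Lemma 3.1.** *Let $P$ be $D$, $D^*$, or $L$. If $u^{(p-1)}$ has bounded variation on an interval $Q$ of length $\ell\le3$, then*
$$
\sum_{j<p}\ell^j\Big(\sup_Q|u^{(j)}|+\operatorname{TV}_Q u^{(j)}\Big)\lesssim\ell^{-1}\int_Q|u|+\ell^{p-1}\int_Q|Pu|.
$$

The next lemma takes the place of smoothness of the square root. Its error bound is relative, so it remains useful where $u$ is small.

**Lemma 3.2.** *Let $Q\subset\Omega$ be a compact interval of length $\ell\le3$, and let $u\in\mathcal H_p(Q)$ be positive. Put $m=\max_Qu$ and $\epsilon^2=\ell^{2p-1}\int_Q(Lu)^2/u$.*

1. *If $\epsilon^2\le m/16$, there are $y_1,\dots,y_{p-1}\in Q$ and a solution of $Lv=0$ such that, on $Q$,*
$$
u(x)\ge cm\prod_{j<p}\frac{|x-y_j|}{\ell},\qquad |u-v|\le C\epsilon m^{-1/2}u.
$$
2. *In all cases there is a solution $v\ge0$ of $Lv=0$ with $|\sqrt u-\sqrt v|\le C\epsilon$ on $Q$.*

Let $N_{[\,]}(\epsilon)$ be the least number of brackets of $L_2$ width at most $\epsilon$ that cover a class. The finite-dimensional step in the proof of the next lemma is a bracketing counterpart of the local Hellinger entropy bound of Compton, Lugosi, Mourtada, Qian, and Zhivotovskiy [6, Theorem 2].

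**Lemma 3.3.** *For $0<\epsilon\le r$, the class $\{\sqrt u:Z(u)\le r^2\}$ satisfies $\log N_{[\,]}(\epsilon)\lesssim\Lambda(r/\epsilon)^{1/p}$.*

**Lemma 3.4.** *Let $\psi_u=2(k-u)/(k+u)$. For each $\eta\in(0,1)$ there is a random variable $W_\eta$ with $\|W_\eta\|_q\le C_\eta(\Lambda+R)$ such that, for all positive $u\in\mathcal H_p(\Omega)$,*
$$
\Big|\int\psi_u\,(dN-f_0\,dx)\Big|\le\eta Z(u)+W_\eta.
$$

The last lemma bounds $\rho$ wherever the observations are well spread. It uses the fixed-point equation through (3.3) and $Dh=\rho h$.

Partition $\Omega$ into $\lceil\Lambda\rceil$ equal *cells*, whose lengths lie in $[\frac12,1]$. For a cell $\Delta$, let $\Delta^*=\{x\in\Omega:\operatorname{dist}(x,\Delta)\le1\}$. Given $A\ge1$ and $\lambda>0$, divide $\Delta^*$ into $\lceil\sqrt A\rceil$ equal *bins*. Call a bin $B$ *thin* if $N(B)<\lambda A|B|$.

**Lemma 3.5.** *There is $\kappa=\kappa(p)>0$ such that, if the thin bins have total length at most $\kappa$, then every solution of (2.1) satisfies*
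$$
A\,\operatorname*{ess\,sup}_\Delta\rho^2\le C_\lambda\Big(A+\int_{\Delta^*}\rho^2h\Big).
$$

### 3.3 Proofs

**Proof of Theorem 2.1.** The functional $J_h$ is a continuous coercive quadratic on $\mathcal H_p$. Its linear and quadratic parts depend continuously on $h>0$ in the uniform norm, and hence so does $S(h)$.

Fix $K\ge\delta$. The map $f\mapsto S(\min(f,K)+\delta)$ sends the nonnegative cone of $C[0,1]$ continuously into a subset of itself that is bounded in $\mathcal H_p$, and so is relatively compact in $C[0,1]$. Schauder's theorem gives a fixed point $f$. With $h=\min(f,K)+\delta$, stationarity along the ray through $f$ gives
$$
\int\frac{f^2+\alpha(Df)^2}{h}=\int\frac fh\,dF_n.
$$
Suppose $m=\max f\ge K$. By Sobolev embedding, the left side is at least $cm^2/(2K)$, with $c=c(\alpha,D)$. The right side is at most $m/K$. This is impossible if $K>2/c$. For such $K$, the truncation is inactive and $f$ solves (2.1).

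Finally, $J_h$ is negative at small positive constants, so $S(h)\ne0$. ∎

**Proof of Theorem 2.2.** We use counting units. Let $Z_B$ be $Z(h)$ with its integrals restricted to $B$. For each cell put
$$
A_\Delta=\max_{\Delta^*}k\ge1,\qquad R_\Delta=1+\int_{\Delta^*}\big(\vartheta^2+(Lg)^2/k\big).
$$
The sets $\Delta^*$ have bounded overlap, so $\sum R_\Delta\lesssim\Lambda+R$ and $\sum Z_{\Delta^*}\lesssim Z$. Since $Lk=Lg-\sigma$ and $h\le2k+2(\sqrt h-\sqrt k)^2$, we also have
$$
\int_{\Delta^*}\frac{(Lk)^2}{k}\lesssim R_\Delta,\qquad \int_{\Delta^*}h\lesssim A_\Delta+Z_{\Delta^*}. \tag{3.4}
$$

*Step 1: good and bad cells.* Call $\Delta$ *regular* if $A_\Delta\ge KR_\Delta$, where $K=K(p)$ is large. For such a cell, write $A=A_\Delta\ge K$. By (3.4) and Lemma 3.2,
$$
k(x)\ge cA\prod_{j<p}|x-y_j|\quad\text{on }\Delta^*. \tag{3.5}
$$
Thus there is $\lambda=\lambda(p)>0$, not depending on $K$, such that $k\ge32\lambda A$ outside $p-1$ intervals of total length at most $\kappa/8$. Use these values of $A$ and $\lambda$ to define bins and thin bins.

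For large $K$, the bins meeting the exceptional intervals have total length at most $\kappa/4$. On the other bins, $(1+\tau)g\ge8\lambda A$. If one of these has $\int_Bf_0<2\lambda A|B|$, then $\int_B\vartheta^2\ge2\lambda A|B|$. Such bins therefore have total length at most $R_\Delta/(2\lambda A)\le\kappa/4$. By the binomial Chernoff bound, each remaining bin is thin with probability at most $e^{-\lambda A|B|/4}\le e^{-c\sqrt A}$.

Call a cell *good* if it is regular and its thin bins have total length at most $\kappa$. Call it *bad* otherwise. A regular cell is bad with probability at most $2\sqrt A\,e^{-c\sqrt A}$, and an irregular cell has $A_\Delta<KR_\Delta$. So in both cases
$$
\|A_\Delta1\{\Delta\text{ bad}\}\|_q\lesssim R_\Delta. \tag{3.6}
$$

Let $\Xi$ be the union of the bad cells and their neighbors. If a good cell $\Delta$ has a bad neighbor $\Delta'$, then (3.5) and $\Delta\subset(\Delta')^*$ give $A_\Delta\lesssim\max_\Delta k\le A_{\Delta'}$. Also $EN(\Delta)\le2R_\Delta+3A_\Delta$, and (3.1) gives $\|(N(\Delta)-2EN(\Delta))_+\|_q\lesssim1$. By (3.6) and Minkowski's inequality,
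$$
V=\sum_{\Delta\subset\Xi}\big(A_\Delta+N(\Delta)\big)\quad\text{satisfies}\quad\|V\|_q\lesssim\Lambda+R. \tag{3.7}
$$

*Step 2: the basic inequality.* Choose a smooth $\chi:\Omega\to[0,1]$ that vanishes on bad cells, equals $1$ off $\Xi$, and has its first $p$ derivatives bounded by $C$. Put $\tilde k=1+\chi g$ and $\zeta=\rho-\sigma=Lh/h$. We apply (3.2) to $\varphi=\tilde k-h=\chi g-\hat f$.

Since $\sigma\in\mathcal H_p^0$ and $Dh=\sigma h+\zeta h$, the right side of (3.2) equals
$$
\int(1+\tau)(\tilde k-h)-\int\zeta^2h+T,\qquad\text{where }T=\int\zeta\,(D\tilde k-\sigma h).
$$
Write $\psi=\psi_h$. We have $k/h-1\ge\psi$ and $|\psi|\le2$, so $\tilde k/h-1\ge\psi-3\cdot1_\Xi$. Since also $\tilde k\le k$,
$$
\int\zeta^2h+\int\psi\,(dN+dx)-\int(1+\tau)(k-h)\le3V+T. \tag{3.8}
$$
Now decompose
$$
dN+dx=(dN-f_0\,dx)+\{f_0-(1+\tau)g\}\,dx-\tau\,dx+(1+\tau)k\,dx.
$$
Lemma 3.4 handles the first piece, and the third contributes at most $\Lambda$ in absolute value. For the second, use $|f_0-(1+\tau)g|\le\vartheta^2+3|\vartheta|\sqrt k$ and $|\psi|\sqrt k\le4|\sqrt h-\sqrt k|$. Its contribution is at most $2R+12\sqrt{RZ}$ in absolute value. The fourth piece combines with the last integral in (3.8) to give
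$$
\int(1+\tau)\frac{(k-h)^2}{k+h}\ge\tfrac12H^2(h,k).
$$
Hence, for every $\eta\in(0,1)$,
$$
\tfrac12Z\le2\eta Z+W_\eta+C_\eta(\Lambda+R)+3V+T. \tag{3.9}
$$

*Step 3: the term $T$.* On a good cell, Lemma 3.5 and (3.4) give
$$
A_\Delta\operatorname*{ess\,sup}_\Delta\zeta^2\lesssim A_\Delta+Z_{\Delta^*}. \tag{3.10}
$$

First let $\Delta\subset\Xi$. Then
$$
\int_\Delta|\zeta\sigma h|\le c_0\int_\Delta(\zeta^2h+h)\le Cc_0(A_\Delta+Z_{\Delta^*}).
$$
If $\Delta$ is bad, $D\tilde k=0$ on it. If it is good, then $\int_\Delta|Lk|\lesssim\sqrt{A_\Delta R_\Delta}\lesssim A_\Delta$. Lemma 3.1 and the product rule then give $\int_\Delta|D\tilde k|\lesssim A_\Delta$. By (3.10),
$$
\int_\Delta|\zeta D\tilde k|\le C\sqrt{A_\Delta(A_\Delta+Z_{\Delta^*})}\le\eta Z_{\Delta^*}+C_\eta A_\Delta.
$$

Every other cell $\Delta$ is good, and on it $D\tilde k-\sigma h=Lk+\sigma(k-h)$. We have
$$
\int_\Delta\zeta^2k\le2\int_\Delta\zeta^2h+2\operatorname*{ess\,sup}_\Delta\zeta^2\int_\Delta(\sqrt k-\sqrt h)_+^2\lesssim Z_{\Delta^*},
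$$
by (3.10), because the last integral is at most $\min(A_\Delta,Z_\Delta)$. The Cauchy–Schwarz inequality now gives
$$
\int_\Delta|\zeta Lk|\lesssim\sqrt{Z_{\Delta^*}R_\Delta},\qquad
\int_\Delta|\zeta\sigma(k-h)|\le c_0\Big(2Z_\Delta\int_\Delta\zeta^2(k+h)\Big)^{1/2}\le Cc_0Z_{\Delta^*}.
$$

Summing over all cells gives $|T|\le C(\eta+c_0)Z+C_\eta(\Lambda+R+V)$. Choose $\eta$ and $c_0$ small, depending only on $p$. Since $Z$ is finite, (3.9) yields
$$
Z\lesssim\Lambda+R+V+W_\eta.
$$
Neither $V$ nor $W_\eta$ depends on the choice of $\hat f$. Lemma 3.4 and (3.7) finish the proof. ∎

**Proof of Corollary 2.3.** We return to the original units. Since $H^2(u,u+\delta)\le\delta$, we have $H^2(\hat f,g)\le3(Z+2\delta)$. Apply Theorem 2.2 with $\sigma=0$, use the triangle inequality, and take the infimum over $g$. The lower bound holds because $\hat f$ competes in that infimum. Smooth positive functions are Hellinger dense among densities, so $\beta\to0$ as $\alpha\to0$. ∎

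**Proof of Corollary 2.4.** Here $\delta=\alpha$. The choice $g=f_0$ gives $\beta\le\alpha M$, because $Df_0=0$ almost everywhere on $\{f_0=0\}$.

For the lower bound we use the classical bump construction; see Bretagnolle and Huber [4]. For an integer $s\ge1$ and fixed $a\in(0,\frac12]$, the minimax squared $L_2$ risk over
$$
\Big\{1+u:\ u\in C_c^\infty(0,1),\ \textstyle\int u=0,\ \|u\|_{C^s}\le a\Big\} \tag{3.11}
$$
is at least a constant times $n^{-2s/(2s+1)}$. The same holds for $H^2$. Indeed, clipping an estimate to $[\frac12,\frac32]$ does not increase its Hellinger loss, and it makes the two losses comparable. For $s=p$ and small $a$, the class (3.11) lies in $\{I_D\le M\}$. ∎

**Proof of Theorem 2.5.** Constants may now depend on $D$ and $M$. Since $\int f_0=1$ and $\int|Df_0|\le\|\sigma_0\|_\infty$, Lemma 3.1 on a fixed partition into short intervals gives $\|f_0\|_\infty\le C$.

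*Part 1.* Let $\tau_0=D^*\sigma_0$, and let $\Pi$ be the $L_2$ projection onto $\ker D$, so that $\Pi\tau_0=0$. Put
$$
\tau_1=\tau_01\{|\tau_0|\le1/(4\alpha)\},\qquad\tau=\tau_1-\Pi\tau_1.
$$
Then $\int|\tau_1-\tau_0|\le4\alpha\|\tau_0\|^2$, and hence $\|\Pi\tau_1\|_\infty\le C\alpha$.

Solve $D^*\sigma=\tau$ with zero Cauchy data at $0$. Since $\tau\perp\ker D$, Green's formula shows that the Cauchy data at $1$ vanish as well, so $\sigma\in\mathcal H_p^0$. Variation of constants gives $\|\sigma-\sigma_0\|_\infty\le C\alpha$. For small $\alpha$, the pair $(f_0,\sigma)$ satisfies (2.2), and
$$
R\le\alpha^2\int\tau^2f_0+\alpha\|\sigma-\sigma_0\|_\infty^2\le C\alpha^2.
$$
Theorem 2.2 gives the upper bound. The lower bound follows from (3.11) with $s=2p$ and small $a$.

*Part 2.* Consider any pair satisfying (2.2) with $\|g\|_\infty\le C$ and $R\le C\alpha^2$. In counting units, Lemma 3.1 gives
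$$
\max_\Delta h\lesssim\int_\Delta(h+|Lh|)\lesssim\max k+Z.
$$
The hypothesis $n\alpha^{1/p}\ge1$ means $\delta\le b$. So, in the original units, $\|h\|_\infty\le C(1+Z/b)$. Now use
$$
\hat f-g=h-(g+\delta),\qquad D(\hat f-g)=(Dh-\sigma h)-(Dg-\sigma g)+\sigma(h-g).
$$
These identities give
$$
\|\hat f-g\|_\alpha^2\le C\{(1+Z/b)Z+R+\delta^2\}.
$$
Since $\delta+R\le Cb$, Theorem 2.2 with $q=2$ yields
$$
E\|\hat f-g\|_\alpha^2\le C(\delta+R). \tag{3.12}
$$
Apply this to the pair from part 1.

*Part 3.* Take $\sigma=\sigma_0$ and $g=f_0/(1+\alpha\tau_0)$. For small $\alpha$, condition (2.2) holds and $g-f_0=O(\alpha)$ in $\mathcal H_p$. The first term of $R$ vanishes. The second is $O(\alpha^3)$, since $g$ is bounded below and $Dg-\sigma_0g=(D-\sigma_0)(g-f_0)$. The result follows from (3.12). ∎

**Proof of Theorem 2.6.** Constants may depend on $f_0$ and $D$. Let $|u|_b^2=\|u\|^2+b^2\|u'\|^2$. The usual interpolation inequalities give
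$$
|u|_b\le C\|u\|_\alpha,\qquad\|u\|_\infty\le Cb^{-1/2}|u|_b,\qquad|uv|_b\le Cb^{-1/2}|u|_b|v|_b.
$$
Put $\xi=\sup\{|\int u\,d(F_n-F_0)|:|u|_b\le1\}$. Expansion in the cosine basis gives
$$
E\xi^2\le\frac2n\sum_{j\ge1}(1+\pi^2b^2j^2)^{-1}\le\delta.
$$

Call $h\in\mathcal H_p$ *tame* if $\frac12\min f_0\le h\le2\max f_0$ and $b^{1/2}\|h'\|\le1$. For tame $h$ we have $|u/h|_b\le C|u|_b$. With $u=S(h)-f_0$, the first-order condition gives
$$
\int\frac{u^2+\alpha(Du)^2}{h}\le\int\frac uh\,d(F_n-F_0)-\alpha\int\frac{Df_0\,Du}{h}.
$$
Hence $\|S(h)-f_0\|_\alpha\le r_n$, where $r_n=C(\xi+\sqrt\alpha)$.

For tame $h_1$ and $h_2$, put $f_j=S(h_j)$, $u=f_1-f_2$, and $e=1/h_1-1/h_2$. Adding the two first-order conditions gives
$$
\int\frac{u^2+\alpha(Du)^2}{h_1}\le\int eu\,(dF_n-f_2\,dt)-\alpha\int e\,Df_2\,Du
\le Cb^{-1/2}r_n\|h_1-h_2\|_\alpha\|u\|_\alpha.
$$
Thus $\|S(h_1)-S(h_2)\|_\alpha\le\gamma_n\|h_1-h_2\|_\alpha$. Here $\gamma_n=o_P(1)$, because $\delta/b\to0$ and $\alpha/b\to0$.

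When $\gamma_n$, $b$, and $\delta$ are small, the function $1+\delta$ is tame. So is $f+\delta$ for every $f$ in $\{f\ge0:\|f-f_0\|_\alpha\le r_n\}$. This closed set contains $f^{[1]}$, and $f\mapsto S(f+\delta)$ is a contraction of it into itself. Banach's theorem completes the proof. ∎

**Proof of Lemma 3.1.** Rescale to $\ell=1$, and call the left side $G$. Subtracting a Taylor polynomial and using the equivalence of norms on polynomials gives $G\lesssim\int|u|+\int|u^{(p)}|$. Also $\int|u^{(p)}|\le\int|Pu|+Cc_*G$. For small $c_*$, the last term can be absorbed. ∎

**Proof of Lemma 3.2.** Rescale to $\ell=1$. By Cauchy–Schwarz, $\int|Lu|\le\epsilon\sqrt m$.

We interpolate at weighted Fekete points. That is, choose $y_1,\dots,y_p\in Q$ to maximize $\prod_{i<j}|y_i-y_j|\big/\prod_ju(y_j)$. The points are distinct. With $\omega_i(x)=\prod_{j\ne i}|x-y_j|$, maximality gives
$$
u(x)\ge\frac{u(y_i)}{\omega_i(y_i)}\,\omega_i(x)\quad\text{for all }x\in Q\text{ and all }i. \tag{3.13}
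$$
Let $\Theta=\max_iu(y_i)/\omega_i(y_i)$, and number the points so that $i=p$ attains this maximum.

Suppose $z\in\mathcal H_p(Q)$ vanishes at all the $y_j$. Rolle's theorem gives $\|z^{(j)}\|_\infty\le\int|z^{(p)}|$ for $j<p$. For small $c_*$, it follows that $\int|z^{(p)}|\le2\int|Lz|$. Together with the remainder formula for interpolation at $y_1,\dots,y_{p-1}$, this gives
$$
\|z\|_\infty\le2\int|Lz|,\qquad|z(x)|\le2\omega_p(x)\int|Lz|. \tag{3.14}
$$

Let $U$ be the polynomial of degree less than $p$ that interpolates $u$ at the $y_j$. Lagrange's formula gives $\|U\|_\infty\le p\Theta$, and hence $\int|LU|\lesssim\Theta$. Applying (3.14) to $u-U$ yields $m\le2\epsilon\sqrt m+C\Theta$. If $\epsilon^2\le m/16$, then $\Theta\ge cm$, and (3.13) gives $u\ge cm\,\omega_p$.

By (3.14), evaluation at the $y_j$ is injective on the $p$-dimensional space $\ker L$. So some $v\in\ker L$ interpolates $u$, and
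$$
|u-v|\le2\omega_p\,\epsilon\sqrt m\le C\epsilon m^{-1/2}u.
$$
This proves part 1.

If $\epsilon^2/m$ is below a sufficiently small constant, this $v$ is nonnegative and $|\sqrt u-\sqrt v|\le|u-v|/\sqrt u\le C\epsilon$. Otherwise $\sqrt m\le C\epsilon$, and we take $v=0$. ∎

**Proof of Lemma 3.3.** *One interval.* Fix $s\in L_2(Q)$ and $\theta\in(0,1)$. Consider the compact set
$$
\mathcal B=\{v\in\ker L:\ v\ge0,\ \|\sqrt v-s\|_{L_2(Q)}\le r\}.
$$
We show that its square roots are covered by $C_\theta$ brackets of width $\theta r$.

Suppose $\mathcal B$ is nonempty, and let $a\le p$ be its affine dimension. Choose $v_0,\dots,v_a\in\mathcal B$ spanning a simplex of maximal volume. By Cramer's rule, every member of $\mathcal B$ is $v_0+\sum t_j(v_j-v_0)$ with $|t_j|\le1$. Put $e=\sum|v_j-v_0|$.

For $v\in\mathcal B$, let $z=\sum_{j=0}^a|\sqrt{v_j}-\sqrt v|$. Then $e\lesssim z(\sqrt v+z)$. Treating $z\le\sqrt v$ and $z>\sqrt v$ separately gives $e^2/(v+e)\lesssim z^2$, with $0/0=0$. Hence $\int e^2/(v+e)\lesssim r^2$.

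Divide $[-1,1]^a$ into cubes of side at most $\gamma\le1$. Choose a representative $v\in\mathcal B$ from each cube that contains one. The members of $\mathcal B$ in that cube lie between $(v-\gamma e)_+$ and $v+\gamma e$. The corresponding bracket of square roots has squared width at most
$$
\int\frac{4\gamma^2e^2}{v+\gamma e}\le4\gamma\int\frac{e^2}{v+e}\lesssim\gamma r^2.
$$
Take $\gamma=c\theta^2$.

*Several intervals.* Fix a partition into $m$ intervals. Consider the functions $v\ge0$ that belong to $\ker L$ on each interval and satisfy $\|\sqrt v-s\|\le r$. The positive integers
$$
n_Q=1+\big\lfloor m\|\sqrt v-s\|^2_{L_2(Q)}/r^2\big\rfloor
$$
have sum at most $2m$, so there are at most $4^m$ possible vectors $(n_Q)$. For each vector, apply the first step on each $Q$ with radius $r\sqrt{n_Q/m}$. This covers the square roots by $\exp(C_\theta m)$ brackets of width $\sqrt2\,\theta r$.

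*Refinement.* For $i\ge0$, partition $\Omega$ into $m_i=2^i\lceil\Lambda\rceil$ equal intervals, and put $r_i=2^{-ip}r$. Let $Z(u)\le r^2$. Lemma 3.2 gives a piecewise solution $v\ge0$ with $|\sqrt u-\sqrt v|\le C\epsilon_Q$ on each $Q$, where $\sum|Q|\epsilon_Q^2\le r_i^2$. Rounding the $\epsilon_Q^2$ as above, we may bound $|\sqrt u-\sqrt v|$ by one of at most $4^{m_i}$ fixed step functions, each of norm at most $C_1r_i$.

Put $C_2=1+2C_1$. Suppose a subset of our class lies in a ball of radius $C_2r_i$. The square roots of its approximants at level $i+1$ lie in a ball of radius $(C_1+C_2)r_i$. They can be covered by $\exp(Cm_{i+1})$ brackets of width $r_{i+1}$. Enlarging these brackets by the step functions covers the subset by $\exp(C'm_{i+1})$ brackets of width $C_2r_{i+1}$.

The whole class lies in a ball of radius $r_0$. Induction gives $\log N_{[\,]}(C_2r_i)\lesssim2^i\Lambda$ for $i\ge1$, which is the assertion. ∎

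**Proof of Lemma 3.4.** We use the bracketing maximal inequality [15, Lemma 3.4.2] and Talagrand's inequality in Bousquet's form [3]. In counting units they combine as follows. Let $\Psi$ be a pointwise separable class with $|\psi|\le2$ and $\int\psi^2f_0\le r^2$. Put $\mathcal J=\int_0^r(1+\log N_{[\,]}(\epsilon))^{1/2}d\epsilon$, with widths measured in $L_2(f_0\,dx)$. Then, with probability at least $1-e^{-z}$,
$$
\sup_\Psi\Big|\int\psi\,(dN-f_0\,dx)\Big|\lesssim\mathcal J+\mathcal J^2/r^2+r\sqrt z+z. \tag{3.15}
$$

Let $\Gamma=\{f_0>6k\}$. On $\Gamma$ we have $(1+\tau)g\le f_0/4$, so $\int_\Gamma f_0\le4R$. The contribution of $\Gamma$ is therefore at most $2N(\Gamma)+8R$. By (3.1), this has $q$-norm at most $C(1+R)$.

The function $\psi_u$ is decreasing in $\sqrt u$, with Lipschitz constant at most $4/\sqrt k$. Off $\Gamma$, it follows that
$$
f_0\,(\psi_u-\psi_v)^2\le96(\sqrt u-\sqrt v)^2.
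$$
Also $\psi_k=0$. So Lemma 3.3 lets us apply (3.15) to $\{\psi_u1_{\Gamma^c}:Z(u)\le r^2\}$, with radius $10r$ and $\mathcal J\lesssim r\sqrt\Lambda$.

Do this for $r^2=2^j$, $j\ge0$, with $z+j$ in place of $z$. With probability at least $1-2e^{-z}$, for every $j$ the $j$th supremum is at most
$$
C\big\{2^{j/2}\sqrt{\Lambda+z+j}+\Lambda+z+j\big\}\le\eta2^{j-1}+C_\eta(\Lambda+z).
$$
For a given $u$, the least $j$ with $Z(u)\le2^j$ satisfies $2^{j-1}\le Z(u)+1$. Integrating the tail bound proves the lemma. ∎

**Proof of Lemma 3.5.** We maximize a distance-weighted quantity, a device familiar from interior estimates of Keller–Osserman type. Put $Y=\int_{\Delta^*}\rho^2h$, and let $U$ be the union of the thin bins.

*Choice of a point.* By the Hardy–Littlewood inequality on the line, the uncentered maximal function of $1_U$ exceeds $8\kappa$ on a set of length at most $\frac14$. So there are $a,a'\in\mathbb R$, on opposite sides of $\Delta$ and at distances from it in $[\frac12,1]$, such that
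$$
|B\cap U|\le8\kappa|B|\quad\text{for every interval }B\text{ containing }a\text{ or }a'. \tag{3.16}
$$
For $x$ between $a$ and $a'$, let $\ell(x)=\operatorname{dist}(x,\{a,a'\})\le\frac32$. Put
$$
s=\operatorname*{ess\,sup}\ \ell(x)^{p+1}|\rho(x)|<\infty.
$$
Since $\ell(x)\ge\frac12$ on $\Delta$, it suffices to prove $s^2\le C_\lambda(1+Y/A)$.

Choose a continuity point $x_0$ of $\rho$ at which $\ell=\ell(x_0)$ and $t=|\rho(x_0)|$ satisfy $\ell^{p+1}t\ge s/2$. We may assume that $t$ exceeds a large constant, since otherwise $s\lesssim1$. Let $Q_j$ be the open interval with center $x_0$ and radius $2^{-j}\ell$. Then $|\rho|\le2^{p+2}t$ almost everywhere on $Q_1$.

*An interval on which $\rho$ is large.* Test the positive measure $\nu=1_\Omega+D^*\rho$ with a nonnegative bump that equals $1$ on $Q_{j+1}$ and is supported in $Q_j$. This gives
$$
\nu(Q_{j+1})\lesssim\ell+\ell^{-p}\int_{Q_j}|\rho|,\qquad j=1,2.
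$$
In particular,
$$
\nu(Q_2)\lesssim t\ell^{1-p}. \tag{3.17}
$$
Lemma 3.1 with $P=D^*$, applied on $Q_2$ and on $Q_3$, now gives
$$
\operatorname{TV}_{Q_2}\rho\lesssim t,\qquad t\lesssim\ell^p+\ell^{-1}\int_{Q_2}|\rho|.
$$
As $t$ is large, the mean of $|\rho|$ on $Q_2$ is at least $ct$.

Cut $Q_2$ into $m$ equal pieces. On each piece, subtract the oscillation of $\rho$ from the mean of $|\rho|$. These differences sum to at least $cmt-Ct$. For a large fixed $m=m(p)$, one of them is at least $ct/2$. On the corresponding open piece $Q'$, the function $\rho$ has constant sign and $|\rho|\ge ct/2$. Its length is $c_1\ell$, where $c_1$ depends only on $p$ and not on $\kappa$. Since $\rho$ vanishes outside $\Omega$, we have $Q'\subset\Delta^*$. Therefore
$$
\int_{Q'}h\lesssim Y/t^2. \tag{3.18}
$$

*The case $\ell\le96/(c_1\sqrt A)$.* Since $h\ge1$, (3.18) gives $t^2\ell\lesssim Y$. Hence $s^2\lesssim\ell^{2p+1}Y\lesssim Y/A$.

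*The case $\ell>96/(c_1\sqrt A)$.* Let $Q''$ be the middle half of $Q'$, and let $Q'''$ be the middle half of $Q''$. The function $Dh=\rho h$ has constant sign on $Q'$. Testing it with bumps and integrating by parts gives
$$
t\int_{Q''}h\lesssim\int_{Q''}|Dh|\lesssim\ell^{-p}\int_{Q'}h,\qquad
\int_{Q'''}|Dh|\lesssim\ell^{-p}\int_{Q''}h.
$$
By Lemma 3.1 and (3.18),
$$
\sup_{Q'''}h\lesssim\ell^{-1}\int_{Q''}h\lesssim\ell^{-p-1}t^{-3}Y.
$$
Then (3.3) and (3.17) give
$$
N(Q''')\le\nu(Q_2)\sup_{Q'''}h\lesssim\ell^{-2p}t^{-2}Y. \tag{3.19}
$$

On the other hand, $Q'''$ has length $c_1\ell/4$ and lies in an interval of length $2\ell$ that contains $a$ or $a'$. Set $\kappa=c_1/256$. By (3.16), $|Q'''\cap U|\le c_1\ell/16$. Each bin has length at most $3/\sqrt A\le c_1\ell/32$. So the bins contained in $Q'''$ that are not thin have total length at least $c_1\ell/8$, and
$$
N(Q''')\ge\lambda Ac_1\ell/8.
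$$
Comparison with (3.19) gives $t^2\ell^{2p+1}\lesssim Y/(\lambda A)$. Hence $s^2\lesssim Y/(\lambda A)$. ∎

## References

[1] A. Barron, L. Birgé, and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113 (1999).

[2] S. G. Bobkov. Fisher-type information involving higher order derivatives. arXiv:2412.10200 (2024).

[3] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334 (2002).

[4] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47 (1979).

[5] J. C. Collins. *Functional Estimation: The Asymptotic Regression Approach.* Technical report, U.S. Army Research Laboratory (1998).

[6] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142 (2026).

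[7] D. D. Cox and F. O'Sullivan. Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* 18 (1990).

[8] P. P. B. Eggermont and V. N. LaRiccia. Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* 27 (1999).

[9] C. Gu and C. Qiu. Smoothing spline density estimation: theory. *Ann. Statist.* 21 (1993).

[10] Y. Jeon and Y. Lin. An effective method for high-dimensional log-density ANOVA estimation, with application to nonparametric graphical model building. *Statist. Sinica* 16 (2006).

[11] V. K. Klonias. Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* 10 (1982).

[12] P.-L. Lions and G. Toscani. A strengthened central limit theorem for smooth densities. *J. Funct. Anal.* 129 (1995).

[13] K. Ray and J. Schmidt-Hieber. A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.* 196 (2017).

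[14] B. W. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* 10 (1982).

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer (1996).
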